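\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{sass}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gu}{\gamma^{\uparrow}}
\newcommand{\gd}{\gamma^{\downarrow}}
\newcommand{\bq}{\bar q}
\newcommand{\un}{\underline n}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Portfolio Optimization for All Epstein--Zin Preferences\\ with One Illiquid and Several Liquid Assets}
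\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herdegen, Hobson and Tse solved the infinite-horizon Merton problem with proportional transaction costs and Epstein--Zin utility. Their market has one risky asset, and the risk aversion $R$ and the inverse elasticity of intertemporal substitution $S$ must lie strictly on the same side of one. This excludes the case $R>1>S$ used in long-run risk models.

We solve the problem for all $R,S>0$ and all finite cost levels, in a Black--Scholes market with any number of liquid risky assets and one correlated illiquid asset that has non-zero alpha and some unhedgeable risk. Utility is defined for every consumption stream as a limit over finite lifetimes. Where the earlier definition applies, our optimal strategy is optimal for that definition too. The problem is well posed if and only if $\delta>(1-S)\beta$, where $\delta$ is the discount rate (assumed positive if $S=1$). The constant $\beta$ is determined by an explicit integral, does not depend on $S$ or $\delta$, and equals the best long-run growth rate of the certainty equivalent of wealth.

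The proof writes the free boundary problem as a dissipative differential equation, so that one argument covers all parameter values. We also solve the problem in which the illiquid position can only be reduced, apart from one critical value of $\delta$ when $S>1$.
\end{abstract}

\section{Introduction}

In the problem of Merton~\cite{Merton}, an agent finances lifetime consumption by trading in a Black--Scholes market, and it is optimal to hold constant proportions of wealth in the risky assets. Two features of the model have attracted lasting criticism. Constant proportions cannot be maintained when trading is costly, and additive utility uses one parameter for two attitudes, towards risk and towards variation of consumption over time.

Proportional transaction costs were introduced by Magill and Constantinides~\cite{MC}. Davis and Norman~\cite{DN} and Shreve and Soner~\cite{SS} proved that the agent should trade just enough to keep the portfolio in a wedge. Choi, S\^{\i}rbu and \v{Z}itkovi\'c~\cite{CSZ} and Hobson, Tse and Zhu~\cite{HTZa} reduced the problem to a first order free boundary problem with an integral constraint, and used this to decide when the value is finite. Choi~\cite{Choi} and Hobson, Tse and Zhu~\cite{HTZb} added a second risky asset which is traded without costs, and Hobson and Zhu~\cite{HZ} treated an asset which can be sold but not bought. Utility is additive in all of these papers.

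The preferences of Epstein and Zin~\cite{EZ}, formulated in continuous time by Duffie and Epstein~\cite{DE}, separate the risk aversion $R$ from the inverse $S$ of the elasticity of intertemporal substitution. Herdegen, Hobson and Jerome~\cite{HHJ1,HHJ2,HHJ3} developed the infinite-horizon theory when $\theta=\frac{1-R}{1-S}$ is positive, and Shigeta~\cite{Shigeta} gave an economic interpretation of the case $\theta<0$. These papers, like the recent work on incomplete markets in \cite{BL,Tai}, have no transaction costs. Melnyk, Muhle-Karbe and Seifried~\cite{MMKS} combined Epstein--Zin utility with sufficiently small costs, under further restrictions on the parameters.

The closest work to ours is that of Herdegen, Hobson and Tse~\cite{HHT}. Using the shadow fraction of wealth as the state variable, they found the optimal strategy and the exact well-posedness conditions for every finite level of costs. Their theorem has three restrictions. It needs $R,S\neq1$ and $\theta>0$, which rules out both unit elasticity and the case $R>1>S$ of Bansal and Yaron~\cite{BY}. When $\theta>1$, the competing consumption streams must be right-continuous and have a unique proper utility process. Finally, there is only one risky asset. They leave two extensions open: additional liquid assets, and infinite costs.

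We consider $d\ge0$ liquid risky assets and one illiquid asset, with constant coefficients. We assume that the illiquid asset has non-zero alpha and some unhedgeable risk, and that $\delta>0$ if $S=1$. Our contributions are the following.
\begin{enumerate}[(a)]
\item For all $R,S>0$ and every round-trip cost $\xi\in(1,\infty)$, the problem is well posed if and only if
\begin{equation}\label{eq:wp}
\delta>(1-S)\beta(\xi),
\end{equation}
where $\beta(\xi)$ is given by Definition~\ref{def:beta}. When \eqref{eq:wp} holds we find the value function and an optimal strategy (Theorems~\ref{thm:main} and~\ref{thm:ill}).
\item We optimise over all attainable streams. The equation that defines utility in \cite{HHT} is unavailable unless $\theta>0$, so we use a limit of finite lifetimes without bequest. For $\theta>0$ our strategy is also optimal in the sense of \cite{HHT}, and competitors need neither right-continuity nor a unique proper utility process (Corollary~\ref{cor:HHT}).
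\item We identify $\beta(\xi)$ as the maximal long-run growth rate of the certainty equivalent of wealth (Proposition~\ref{prop:esr}). So the market, the costs and the risk aversion affect well-posedness through a single number.
\item We solve the problem with an infinite cost on increasing the illiquid position, except at one critical value of $\delta$ when $S>1$ (Theorem~\ref{thm:inf}). This includes the singular case singled out in the concluding section of \cite{HHT}.
\end{enumerate}

We take the shadow fraction of wealth from \cite{HHT}, and the idea of shooting until an integral constraint is met from \cite{CSZ,HTZa}. Two things allow us to go further. First, we take the logarithm of the marginal certainty equivalent of cash as the unknown. The right-hand side of the resulting equation is monotone, and a single barrier controls its singularities. Second, we compare utility processes after multiplying them by deterministic functions of time. Neither step depends on the sign of $\theta$.

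Section~\ref{sec:ez} defines utility. Sections~\ref{sec:frictionless} and~\ref{sec:heur} introduce the market and derive the equations heuristically, and Section~\ref{sec:rig} states the results. Section~\ref{sec:interp} interprets \eqref{eq:wp}, and Section~\ref{sec:inf} treats infinite costs. The proofs are in the appendices.

\section{Epstein--Zin stochastic differential utility}\label{sec:ez}

We work with a filtration $(\cF_t)$ that satisfies the usual conditions, in which $\cF_0$ is trivial and all martingales are continuous. A \emph{consumption stream} is a progressively measurable process with values in $[0,\infty)$. Fix $R,S>0$ and $\delta\in\R$, with $\delta>0$ if $S=1$. Set
\[
u(x)=\begin{cases}\frac{x^{1-R}}{1-R},&R\ne1,\\ \log x,&R=1,\end{cases}
\qquad
f(z)=\begin{cases}\frac{z^{1-S}-\delta}{1-S},&S\ne1,\\ \delta\log z,&S=1,\end{cases}
\]
and write $\cM_t[\,\cdot\,]=u^{-1}(\E[u(\cdot)\mid\cF_t])$ for the certainty equivalent. Both $u$ and $f$ are increasing.

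As in \cite{DE,SchroderSkiadas}, we measure utility in units of consumption. For positive processes $C$ and $U$ let
\[
\Gamma_t(C,U)=U_t\exp\Big(\int_0^tf(C_s/U_s)\dd s\Big).
\]
The Epstein--Zin recursion requires $u(\Gamma(C,U))$ to be a martingale.

\begin{lemma}\label{lem:bdd}
Let $T,a\in(0,\infty)$ and let $C$ take values in a compact subset of $(0,\infty)$.
\begin{enumerate}[(a)]
\item There is a unique continuous adapted process $U$ on $[0,T]$ such that $\log U$ is bounded, $U_T=a$ and $u(\Gamma(C,U))$ is a martingale. If $C\le c$ and $a\le c$, then $U\le ce^{|f(1)|T}$.
\item Let $\bar U$ be positive, c\`adl\`ag, adapted and bounded away from zero. If $\bar U_T\ge a$ and $u(\Gamma(C,\bar U))$ is a local supermartingale, then $U_0\le\bar U_0$.
\item $U_0$ is nondecreasing in $C$, in $a$ and in the function $f$.
\end{enumerate}
\end{lemma}

An agent who leaves no bequest has terminal value $a_S=0$ if $S<1$, $a_S=1$ if $S=1$, and $a_S=\infty$ if $S>1$. These are the values at which $a^{1-S}$, respectively $\log a$, vanishes. We reach them, and general streams, by monotone truncation, an idea used for $\theta<1$ in \cite{HHJ2}. For integers $k,l\ge1$ put $[x]_{k,l}=(x\vee\frac1k)\wedge l$.

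\begin{defn}\label{def:J}
For a consumption stream $C$, let $U^{T,k,l}$ be the process of Lemma~\ref{lem:bdd} for the stream $[C]_{k,l}$ and the terminal value $[a_S]_{k,l}$. The utility of $C$ over $[0,T]$ and its \emph{lifetime utility} are
\[
J_T(C)=\inf_k\,\sup_l\,U^{T,k,l}_0,\qquad J(C)=\limsup_{T\to\infty}J_T(C)\in[0,\infty].
\]
\end{defn}

Suppose $R,S\ne1$ and put $V_t=e^{-\delta\theta t}u(U_t)$. By integration by parts, $u(\Gamma(C,U))$ is a local (super)martingale exactly when $V+\int_0^\cdot g_{\rm EZ}(s,C_s,V_s)\dd s$ is one, where $g_{\rm EZ}(t,c,V)=e^{-\delta t}\frac{c^{1-S}}{1-S}((1-R)V)^{1-1/\theta}$. In \cite{HHT}, utility is defined for $\theta>0$ by
\begin{equation}\label{eq:HHT}
V_t=\E\Big[\int_t^\infty g_{\rm EZ}(s,C_s,V_s)\dd s\,\Big|\,\cF_t\Big],\qquad (1-R)V\ge0 .
\end{equation}
One takes the unique generalised (possibly infinite) solution if $\theta\le1$, and a proper solution if $\theta>1$. The next result shows that $J$ is at least as generous to competing streams.

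\begin{prop}\label{prop:consistent}
Let $R,S\neq1$ and $\theta>0$, and let $V$ be a real-valued solution of \eqref{eq:HHT}. If $R>1$, assume that $V_t<0$ a.s.\ for each $t$. Then $V_0\le u(J(C))$.
\end{prop}

The assumption made for $R>1$ is automatic if $\theta\le1$, and it is what properness means if $\theta>1$.

\begin{rem}
For $\theta<0$ the two sides of \eqref{eq:HHT} have opposite signs, and \cite{HHJ1} warns that formal solutions may then be sustained by a bubble at infinity. Definition~\ref{def:J} imposes no condition at infinity: $J_T(C)$ depends only on consumption before time $T$.
\end{rem}

\section{Frictionless problem}\label{sec:frictionless}

Let $(B,B^0)$ be a Brownian motion in $\R^d\times\R$, where $d\ge0$. The interest rate is $r\in\R$. There are $d$ liquid risky assets driven by $B$, with invertible volatility matrix and market price of risk $\lambda\in\R^d$. The return on the illiquid asset is
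\[
(r+\sigma\cdot\lambda+\alpha)\dd t+\sigma\cdot\mathrm{d}B_t+\eta\dd B^0_t,\qquad \sigma\in\R^d .
\]
\begin{sass}
$\eta>0$ and $\alpha\ne0$.
\end{sass}
The market of \cite{HHT} is the case $d=0$.

To introduce some notation, ignore costs and consider constant proportional strategies. Suppose that a fraction $q$ of wealth is held in the illiquid asset, and that the total exposure to $B$ per unit of wealth is $b$. Before consumption, the certainty equivalent of wealth grows at the rate $r+b\cdot\lambda+\alpha q-\frac R2(|b|^2+\eta^2q^2)$. The maximum over $b$ is
\[
g(q)=r+\frac{|\lambda|^2}{2R}+\alpha q-\frac R2\eta^2q^2 .
\]
The function $g$ is largest at the Merton ratio $q_M=\alpha/(R\eta^2)$. We put $\bq=2|q_M|$.

If utility is $e^v$ times wealth and consumption is chosen optimally, the recursion reduces to $\nu(v)=g(q)$, where
\begin{equation}\label{eq:nu}
\nu(v)=-\max_{z>0}\{f(z)-ze^v\}.
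\end{equation}
The maximiser satisfies $ze^v=n(v)$, which is consumption per unit of wealth. Explicitly,
\[
n(v)=e^{v(S-1)/S},\quad \nu(v)=\frac{\delta-Sn(v)}{1-S}\quad(S\ne1);\qquad
n(v)=\delta,\quad \nu(v)=\delta(v+1-\log\delta)\quad(S=1).
\]
For $S\neq1$ the maximiser also satisfies $z^{1-S}=n(v)$. In all cases
\begin{equation}\label{eq:range}
\nu'=n>0,\qquad \nu(\R)=\{\varrho\in\R:\delta>(1-S)\varrho\}.
\end{equation}
This suggests the familiar frictionless condition $\delta>(1-S)g(q_M)$.

\section{Problem with friction: notation and heuristics}\label{sec:heur}

Let $\gu,\gd\in[1,\infty)$ with $\xi=\gu\gd>1$. Write $X$ for liquid wealth and $Y$ for the value of the illiquid position. A strategy consists of a locally integrable consumption stream $C$, a progressively measurable and locally square-integrable exposure $\Pi$ in $\R^d$, and cumulative purchases and sales $L^\uparrow,L^\downarrow$, which are adapted, c\`adl\`ag and nondecreasing. Starting from $(X_{0-},Y_{0-})=(x,y)$,
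\begin{align*}
\mathrm dX_t&=(rX_t+\Pi_t\cdot\lambda-C_t)\dd t+\Pi_t\cdot\mathrm dB_t-\gu\dd L^\uparrow_t+\tfrac1{\gd}\dd L^\downarrow_t,\\
\mathrm dY_t&=Y_{t-}\big((r+\sigma\cdot\lambda+\alpha)\dd t+\sigma\cdot\mathrm dB_t+\eta\dd B^0_t\big)+\mathrm dL^\uparrow_t-\mathrm dL^\downarrow_t .
\end{align*}
The liquidation value is $\cL(x,y)=x+y^+/\gd-\gu y^-$, and $\sS^\circ=\{\cL>0\}$. A strategy is \emph{admissible} if $\cL(X,Y)\ge0$ at all times. For $(x,y)\in\sS^\circ$, let $\sC(x,y)$ be the set of consumption streams of admissible strategies. The problem is to maximise $J$ over $\sC(x,y)$. It is \emph{well posed} if the supremum lies in $(0,\infty)$.

\subsection{Shadow fraction of wealth}

Suppose that the value $W(x,y)$ is smooth, concave and homogeneous of degree one. Following \cite{HHT}, introduce the relative shadow price $\kappa=W_y/W_x$, the shadow wealth $Z=x+\kappa y$ and the shadow fraction of wealth $q=\kappa y/Z$. Put also
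\[
v=\log W_x,\qquad j=-Z^2W_{xx}/W\ge0,\qquad b=\Pi/Z+q\sigma .
\]
Before consumption, and between trades, the certainty equivalent of $W(X,Y)$ grows at the rate
\[
\cG(q,j,b)=r+b\cdot\lambda+\alpha q-\frac R2\big(|b|^2+\eta^2q^2\big)-\frac j2\big(|b-\sigma|^2+\eta^2(1-q)^2\big).
\]
The maximum over $b$ is attained at $(\lambda+j\sigma)/(R+j)$ and equals
\[
G(q,j)=g(q)-\frac{\eta^2}2(1-q)^2j-\frac{Aj}{R+j},\qquad\text{where } A=\frac{|\lambda-R\sigma|^2}{2R}.
\]

\subsection{The equation and its boundary conditions}

In the no-transaction region we expect $G(q,j)=\nu(v)$. Outside it we expect $j=0$ and $g(q)\le\nu(v)$. If $v$ and $\kappa$ are viewed as functions of $q$, homogeneity gives $v'=j/(q-j(1-q))$ and $\kappa'/\kappa=-v'/q$.

This motivates the following definitions, for $q,\varrho\in\R$:
\begin{equation}\label{eq:Theta}
j(q,\varrho)=\inf\{j\ge0:G(q,j)\le\varrho\},\qquad
\Theta(q,\varrho)=\frac{j(q,\varrho)}{q\,\big(q-j(q,\varrho)(1-q)\big)} .
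\end{equation}
We set $\Theta=0$ if $j=0$. We set $\Theta=\infty$ if $j=\infty$, or if $j>0$ and the denominator is not positive. Finding $j(q,\varrho)$ only requires solving a quadratic equation. The function $\Theta$ is nonincreasing in $\varrho$ and vanishes exactly when $\varrho\ge g(q)$. As a map into $[0,\infty]$ it is continuous on $\{q\notin\{0,1\}\}$.

Since $\kappa$ must fall from $\gu$ to $1/\gd$, we are led to the problem
\begin{equation}\label{eq:fbp}
v'(q)=q\,\Theta\big(q,\nu(v(q))\big),\qquad \int_\R\Theta\big(q,\nu(v(q))\big)\dd q=\log\xi .
\end{equation}
The parameters $S$ and $\delta$ enter only through $\nu$. For $d=0$ and $S\neq1$, the equation satisfied by $n(v(q))$ is the one studied in \cite{HHT}.

\section{Problem with friction: rigorous statements}\label{sec:rig}

The results of this section are proved in Appendix~\ref{app:friction}.

\subsection{Well-posedness conditions}

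\begin{defn}\label{def:beta}
Set $I(\varrho)=\int_\R\Theta(q,\varrho)\dd q\in[0,\infty]$ and
\[
\beta=\beta(\xi)=\inf\{\varrho\in\R:I(\varrho)\le\log\xi\}.
\]
Set also $\beta_\infty=\max_{[0,1]}h$, where $h(q)=g(q)-\frac{\eta^2}2q(1-q)-\frac{Aq}{R(1-q)+q}$.
\end{defn}

\begin{lemma}\label{lem:beta}
We have $g(0)<\beta\le g(q_M)$, and $I(\varrho)\le\log\xi$ if and only if $\varrho\ge\beta$. The function $\beta(\cdot)$ is nonincreasing, with limits $g(q_M)$ as $\xi\downarrow1$ and $\beta_\infty$ as $\xi\to\infty$. Moreover:
\begin{enumerate}[(a)]
\item if $S<1$, then \eqref{eq:wp} holds if and only if $\delta>(1-S)\beta_\infty$ and $\log\xi>I(\frac\delta{1-S})$;
\item if $S=1$, then \eqref{eq:wp} always holds;
\item if $S>1$, then \eqref{eq:wp} holds if and only if $\log\xi<I(\frac\delta{1-S})$.
\end{enumerate}
\end{lemma}

For $d=0$ and $\theta>0$, the number $\exp I(\frac\delta{1-S})$ is the threshold cost of \cite{HHT}. For $R=S$, the analysis in \cite{HTZb} assumes $A>0$, $\alpha>0$ and $\delta>(1-R)g(0)$. Since $\beta>g(0)$, the last of these conditions is not necessary for well-posedness when $R>1$.

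\subsection{The free boundary problem}

By \eqref{eq:range}, condition \eqref{eq:wp} says that $v_\beta=\nu^{-1}(\beta)$ exists.

\begin{prop}\label{prop:fbp}
Assume \eqref{eq:wp}. There is a unique Lipschitz function $v:\R\to\R$ with $\nu(v(0))>g(0)$ that solves \eqref{eq:fbp}, the differential equation holding almost everywhere. Write $j(q)$ and $\Theta(q)$ for the functions \eqref{eq:Theta} evaluated at $\varrho=\nu(v(q))$.
\begin{enumerate}[(a)]
\item The set $\{\nu(v)\le g\}$ is an interval $[q_*,q^*]$ with $q_*<q^*$. It contains $q_M$ and lies strictly between $0$ and $2q_M$. Outside it, $j=\Theta=0$.
\item The functions $j$ and $\Theta$ are bounded, and continuous on $\R\setminus\{1\}$. If $A>0$, then $j$ is Lipschitz.
\item $|v-v_\beta|\le\bq\log\xi$, and $v(2q_M)\ge v_\beta$.
\end{enumerate}
\end{prop}

\begin{rem}
The solution need not be $C^1$. If $A=0$ and $q_*=1<q_M$, then $g-\nu(v)=O((q-1)^2)$ to the right of $1$. So $\nu(v)$ has left derivative $0$ and right derivative $g'(1)>0$ at this point.
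\end{rem}

\subsection{The candidate value function and candidate optimal strategy}

Assume \eqref{eq:wp} and define
\begin{equation}\label{eq:kappa}
\kappa(q)=\gu\exp\Big(-\int_{-\infty}^q\Theta(s)\dd s\Big)=\frac1{\gd}\exp\Big(\int_q^\infty\Theta(s)\dd s\Big),\qquad
p(q)=\frac q{\kappa(q)(1-q)+q}.
\end{equation}

\begin{prop}\label{prop:W}
The function $p$ is well defined and strictly increasing. For each $(x,y)\in\sS^\circ$ there is a unique $q=q(x,y)$ with $p(q)=y/(x+y)$. Put
\begin{equation}\label{eq:W}
Z=x+\kappa(q)y,\qquad W(x,y)=e^{v(q)}Z .
\end{equation}
Then $Z\ge\cL(x,y)$ and $q=\kappa(q)y/Z$. The function $W$ is $C^1$, with $W_x=e^{v(q)}$ and $W_y=\kappa(q)e^{v(q)}$.
\end{prop}

Let $p_*=p(q_*)$ and $p^*=p(q^*)$. Along a strategy we write $P=Y/(X+Y)$, $Q=q(X,Y)$ and $Z=X+\kappa(Q)Y$.

\begin{prop}\label{prop:strategy}
For each $(x,y)\in\sS^\circ$ there is an admissible strategy with the following properties.
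\begin{enumerate}[(a)]
\item At time $0$ it makes the smallest trade that brings $P$ into $[p_*,p^*]$. This leaves $W$ unchanged.
\item Afterwards $L^\uparrow,L^\downarrow$ are continuous and $P$ stays in $[p_*,p^*]$. Purchases occur only at $p_*$ and sales only at $p^*$.
\item Consumption and liquid exposure are
\[
\hat C=n(v(Q))\,Z,\qquad \hat\Pi=\Big(\frac{\lambda+j(Q)\sigma}{R+j(Q)}-Q\sigma\Big)Z .
\]
\end{enumerate}
\end{prop}

\subsection{Verification argument}

\begin{thm}\label{thm:main}
Let $R,S>0$ and $\xi\in(1,\infty)$, and assume $\delta>(1-S)\beta(\xi)$. Then for all $(x,y)\in\sS^\circ$,
\[
\sup_{C\in\sC(x,y)}J(C)=J(\hat C)=\lim_{T\to\infty}J_T(\hat C)=W(x,y).
\]
Moreover, with $\un=\min_qn(v(q))>0$ and $W=W(x,y)$, for every $T>0$,
\begin{align*}
(1-e^{-\un T})^{\frac1{1-S}}\,W\le J_T(\hat C)&\le\sup_{C\in\sC(x,y)}J_T(C)\le W&&\text{if }S<1,\\
W\le J_T(\hat C)&\le\sup_{C\in\sC(x,y)}J_T(C)\le(1-e^{-\un T})^{-\frac S{S-1}}\,W&&\text{if }S>1 .
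\end{align*}
\end{thm}

So for $S\ne1$ the stationary strategy is also optimal over a long finite lifetime, up to an exponentially small error.

\begin{cor}\label{cor:HHT}
Assume \eqref{eq:wp}, $R,S\neq1$ and $\theta>0$. Along the strategy of Proposition~\ref{prop:strategy}, the process $\hat V_t=e^{-\delta\theta t}u(W(X_t,Y_t))$ is a proper solution of \eqref{eq:HHT} for $\hat C$. Let $C\in\sC(x,y)$. Let $V$ be its generalised utility process if $\theta\le1$, or any real-valued proper solution of \eqref{eq:HHT} if $\theta>1$. Then $V_0\le\hat V_0$.
\end{cor}

\subsection{The ill-posed case}

\begin{thm}\label{thm:ill}
Let $\xi\in(1,\infty)$ and $(x,y)\in\sS^\circ$, and assume $\delta\le(1-S)\beta(\xi)$. If $S<1$, then $\sup_{C\in\sC(x,y)}J(C)=\infty$. If $S>1$, then $J(C)=0$ for every $C\in\sC(x,y)$.
\end{thm}

It is therefore $S$, and not $R$, that decides how well-posedness fails. The two roles cannot be told apart when $\theta>0$.

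\section{Interpretation and an example}\label{sec:interp}

The long-run growth rate of the certainty equivalent of wealth is known as the equivalent safe rate. It was studied under transaction costs by Dumas and Luciano~\cite{DL} and Gerhold et al.~\cite{GGMS}, and, with a liquid risky asset and small costs, by Bichuch and Guasoni~\cite{BG}.

\begin{prop}\label{prop:esr}
For all $R>0$, $\xi\in(1,\infty)$ and $(x,y)\in\sS^\circ$,
\[
\beta(\xi)=\sup\ \limsup_{T\to\infty}\frac1T\log\cM_0[\cL(X_T,Y_T)],
\]
where the supremum is over admissible strategies. The same holds with $\liminf$.
\end{prop}

Thus \eqref{eq:wp} is a counterpart, for a controlled problem, of the growth condition that Borovi\v{c}ka and Stachurski~\cite{BS} found for exogenous consumption in discrete time.

If $R<1$, then $h$ is convex and $\beta_\infty=\max\{h(0),h(1)\}$. This explains why, in \cite{HHT}, testing the all-cash and all-stock portfolios decides whether large costs restore well-posedness. That test fails when $R>1>S$.

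For example, take $d=0$, $R=3$, $S=\frac12$, $r=0.02$, $\alpha=0.06$ and $\eta=0.2$. Then
\[
g(q)=0.02+0.06\,q(1-q),\qquad h(q)=0.02+0.04\,q(1-q),
\]
so $g(q_M)=0.035$ and $\beta_\infty=0.03$. Both pure portfolios satisfy $\delta>(1-S)g(q)$ as soon as $\delta>0.01$. Nevertheless, the value is infinite at every cost level when $\delta\le0.015$. For $0.015<\delta<0.0175$ it is finite exactly when $\log\xi>I(2\delta)$, and for $\delta\ge0.0175$ it is finite for every $\xi>1$.

\section{Infinite transaction costs}\label{sec:inf}

We now consider an agent who holds the illiquid asset in the profitable direction and can only reduce the position. There are two cases.
\begin{enumerate}[(i)]
\item $\gu=\infty$, with $\alpha>0$, $y>0$ and $x+y/\gd>0$. Admissibility means $L^\uparrow\equiv0$, $Y\ge0$ and $X+Y/\gd\ge0$.
\item $\gd=\infty$, with $\alpha<0$, $y<0$ and $x+\gu y>0$. Admissibility means $L^\downarrow\equiv0$, $Y\le0$ and $X+\gu Y\ge0$.
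\end{enumerate}
Keep the finite cost parameter fixed, and write $v^\xi$ and $W^\xi$ for the solution with round-trip cost $\xi$.

\begin{thm}\label{thm:inf}
In both cases the following hold.
\begin{enumerate}[(a)]
\item If $\delta>(1-S)\beta_\infty$, the value is $\lim_{\xi\to\infty}W^\xi(x,y)\in(0,\infty)$. It is attained by the strategy of Proposition~\ref{prop:strategy} built from $v^\infty=\lim_{\xi\to\infty}v^\xi$, with no-transaction region $(0,p^*]$ in case (i) and $[p_*,0)$ in case (ii).
\item If $S<1$ and $\delta\le(1-S)\beta_\infty$, the value is infinite. If $S>1$ and $\delta<(1-S)\beta_\infty$, it is zero.
\end{enumerate}
\end{thm}

Part (a) includes the case $S>1$ and $g(0)<\frac\delta{1-S}<\beta_\infty$, in which the problem without the illiquid asset is ill posed and $v^\infty$ is unbounded. We do not decide the case $S>1$ and $\delta=(1-S)\beta_\infty$.

\section{Concluding remarks}

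With one illiquid asset, risk preferences and time preferences play separate roles. The market, the costs and $R$ determine $\Theta$ and $\beta$, while $S$ and $\delta$ determine $\nu$. The problem is well posed exactly when $\beta$ lies in the range of $\nu$.

We have not addressed uniqueness of the optimal strategy, and the critical case of Section~\ref{sec:inf} remains open. With several illiquid assets the state is no longer one-dimensional, and our construction of $W$ does not apply.

\appendix

\section{Proofs for Epstein--Zin utility}

\begin{proof}[Proof of Lemma~\ref{lem:bdd}]
(a) Let $C$ and $a$ lie in $[c_0,c_1]\subset(0,\infty)$. Let $\tilde f(c,y)=f(ce^{-\tilde y})$, where $\tilde y$ is the projection of $y$ onto $[\log c_0-|f(1)|T,\ \log c_1+|f(1)|T]$. For $c\in[c_0,c_1]$ this function is bounded, and Lipschitz in $y$ with some constant $K$. On bounded continuous adapted processes define
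\[
(\mathcal Ty)_t=\log\cM_t\Big[a\exp\int_t^T\tilde f(C_s,y_s)\dd s\Big].
\]
Since $\cM_t$ is monotone and positively homogeneous,
$\|(\mathcal Ty)_t-(\mathcal Ty')_t\|_\infty\le K\int_t^T\|y_s-y'_s\|_\infty\dd s$. So an iterate of $\mathcal T$ is a contraction, and $\mathcal T$ has a unique fixed point $y$.

Let $\tau\le T$ be the first time from $t$ on at which $y\le\log c_1$. On $[t,\tau)$ we have $\tilde f(C,y)\le f(1)$, so optional stopping gives $y_t\le\log c_1+|f(1)|T$. Likewise $y_t\ge\log c_0-|f(1)|T$. Hence the projection is inactive and $U=e^y$ is a solution. The same bounds hold for any solution, which gives uniqueness.

(b) Integration by parts shows the following: if $u(\Gamma)$ is a local supermartingale and $D$ is positive, continuous, adapted and nonincreasing, then $u(\Gamma D)$ is a local supermartingale.

Suppose $\bar U_0<U_0$, and let $\tau\le T$ be the first time at which $\bar U\ge U$. Before $\tau$ we have $f(C/\bar U)\ge f(C/U)$. Therefore $u\big(\bar U\exp\int_0^\cdot f(C/U)\dd s\big)$, stopped at $\tau$, is a local supermartingale. It is bounded below, hence a supermartingale. Thus $u(\bar U_0)\ge\E[u(\Gamma_\tau(C,U))]=u(U_0)$, a contradiction.

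(c) By the first sentence of the proof of (b), the solution for the larger data satisfies the hypotheses of (b) for the smaller data.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Call $(c,H)$ a \emph{pair} if $c,H\ge0$ and $H^\theta+\theta\int_0^\cdot cH^{\theta-1}\dd s$ is a martingale on $[0,T]$. By \eqref{eq:HHT}, $c_t=e^{-\delta t}C_t^{1-S}$ and $H=((1-R)V)^{1/\theta}$ form a pair, and $\E[H_T^\theta]\to0$ as $T\to\infty$. Another pair is given by $c^{k,l}_t=e^{-\delta t}[C_t]_{k,l}^{1-S}$ and $H^{k,l}_t=e^{-\delta t}(U^{T,k,l}_t)^{1-S}$.

Let $\Phi(x,x')=(x-x')^+$ if $\theta\le1$, and $\Phi(x,x')=((x^{1/\theta}-x'^{1/\theta})^+)^\theta$ if $\theta>1$. We claim that for any two pairs with $H'>0$,
\begin{equation}\label{eq:stab}
\Phi(H_0^\theta,H_0'^\theta)\le\E\Big[H_T^\theta+\theta\int_0^T(c-c')^+H^{\theta-1}\one_{\{H>0\}}\dd s\Big].
\end{equation}
Consider $\Phi(H^\theta,H'^\theta)$ up to the first time at which $H\le H'$. If $\theta\le1$, its drift is $-\theta(cH^{\theta-1}-c'H'^{\theta-1})$, and $H'^{\theta-1}\ge H^{\theta-1}$. If $\theta>1$, then $\Phi$ is convex, because $(x',\phi)\mapsto(x'^{1/\theta}+\phi^{1/\theta})^\theta$ is concave. It\^o's formula then shows that the drift is at least $-\theta(H-H')^{\theta-1}(c-c')$. In both cases the drift is at least $-\theta(c-c')^+H^{\theta-1}$. Since $\Phi(H^\theta,H'^\theta)\le H^\theta$ is dominated by a martingale, localisation gives \eqref{eq:stab}.

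Let $S<1$. Apply \eqref{eq:stab} to $(c,H)$ and $(c^{k,l},H^{k,l})$. As $(c-c^{k,l})^+\le c\one_{\{C>l\}}$, the integral term vanishes as $l\to\infty$ by dominated convergence. Hence $\Phi(H_0^\theta,J_T(C)^{1-R})\le\E[H_T^\theta]$. Letting $T\to\infty$ gives $(1-R)V_0\le J(C)^{1-R}$.

Let $S>1$. The supermartingale $H^\theta$ is positive at $T$, so it is positive on $[0,T]$. Apply \eqref{eq:stab} with the pairs exchanged. We have $(c^{k,l}-c)^+\le e^{-\delta t}l^{1-S}$ and $H^{k,l}_T=e^{-\delta T}l^{1-S}$. By the bounds in the proof of Lemma~\ref{lem:bdd}(a), $K^{-1}l^{1-S}\le H^{k,l}\le K$ with $K$ independent of $l$. So the right-hand side is $O(l^{(1-S)(\theta\wedge1)})$. It follows that $\lim_lH_0^{k,l}\le H_0$, that is, $u(\sup_lU_0^{T,k,l})\ge V_0$, for all $k$ and $T$.
\end{proof}

The next lemma gives the lower bound in the verification argument.

\begin{lemma}\label{lem:lower}
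Let $C$ and $\hat U$ be positive, continuous and adapted, and put $z=C/\hat U$. Suppose that $f(z)$ is bounded and that $\hat\Gamma=\Gamma(C,\hat U)$ satisfies $\mathrm du(\hat\Gamma)=\hat\Gamma^{1-R}\chi\cdot\mathrm d(B,B^0)$ with $\chi$ bounded.
\begin{enumerate}[(a)]
\item If $S>1$, then $J_T(C)\ge\hat U_0$.
\item If $S<1$ and $z^{1-S}\ge\un>0$, then $J_T(C)\ge(1-e^{-\un T})^{1/(1-S)}\hat U_0$.
\item If $S=1$, then $\liminf_{T\to\infty}J_T(C)\ge\hat U_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The processes $\log\hat\Gamma$ and $\log\hat U$ have bounded drift and volatility. So $u(\hat\Gamma)$ is a martingale, and $\Gamma^*=\sup_{t\le T}\hat\Gamma_t^{1-R}$ and $\hat U_T$ have moments of all orders. Also $\E[\Gamma^*\hat U_T^R]\le ce^{cT}$ for a constant $c$ independent of $T$.

Fix $T$, $k$ and $M\ge0$. If $S>1$, take $M=0$ and $\psi\equiv0$. Otherwise define $\psi\le0$ by
\[
\psi_t=-Me^{-\delta(T-t)}\quad(S=1),\qquad e^{(1-S)\psi_t}=1-(1-e^{-(1-S)M})e^{-\un(T-t)}\quad(S<1).
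\]
In each case $\psi_T=-M$, and differentiation gives $f(ze^{-\psi})\ge f(z)-\psi'$.

Let $U=U^{T,k,l}$ and $\tau=\inf\{t:U_t\ge e^{\psi_t}\hat U_t\}\wedge T$. Consider a time before $\tau$. If $C\le l$, then $[C]_{k,l}/U\ge ze^{-\psi}$. If $C>l$, then $[C]_{k,l}/U\ge e^{-|f(1)|T}$ by Lemma~\ref{lem:bdd}(a). Hence there is $K\geq0$, independent of $l$, with
\[
f([C]_{k,l}/U)\ge f(z)-\psi'-K\one_{\{C>l\}}\quad\text{on }[0,\tau).
\]
It follows that $\Gamma_\tau([C]_{k,l},U)\ge e^{\psi_0}\hat\Gamma_\tau\Lambda_l$, where
\[
\Lambda_l=\exp\Big(-K\int_0^T\one_{\{C_t>l\}}\dd t\Big)\Big(1\wedge\frac{e^M[a_S]_{k,l}}{\hat U_T}\Big).
\]
For every $R$ we have $u(x\Lambda)=u(x)-x^{1-R}(u(1)-u(\Lambda))$. Optional stopping therefore gives
\[
u(e^{-\psi_0}U_0)\ge u(\hat U_0)-\E\big[\Gamma^*(u(1)-u(\Lambda_l))\big].
\]
For $\Lambda\le1$ we have $u(1)-u(\Lambda)\le\Lambda^{-R}\one_{\{\Lambda<1\}}$. By dominated convergence as $l\to\infty$,
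\[
u\big(e^{-\psi_0}\sup_lU_0^{T,k,l}\big)\ge u(\hat U_0)-\big(e^M(a_S\vee\tfrac1k)\big)^{-R}\,ce^{cT}.
\]
If $S>1$, the last term is zero, which gives (a). If $S<1$, let $M\to\infty$ to get (b). If $S=1$, take $M=(c+1)T/R$. Then the last term and $\psi_0$ do not depend on $k$ and tend to zero as $T\to\infty$, which gives (c).
\end{proof}

\section{Proofs for the problem with friction}\label{app:friction}

\subsection{Well-posedness conditions}

We record two properties of $\Theta$. First, $h(q)=G(q,\frac q{1-q})$ on $(0,1)$, so
\begin{equation}\label{eq:finite}
\Theta(q,\varrho)<\infty\iff\varrho>h(q),\qquad q\in(0,1),
\end{equation}
while $\Theta$ is finite for $q\notin[0,1]$. Second, there is $c>0$ such that
\begin{equation}\label{eq:below}
\Theta(q,\varrho)\ge\frac{(g(q)-\varrho)^+}{c\,q^2},\qquad 0<|q|\le\bq,\quad\varrho\ge g(0).
\end{equation}
To see this, put $\Delta=(g(q)-\varrho)^+\le|\alpha q|$. On this range $G(q,j)\ge g(q)-c_1j$ for a constant $c_1$, so $j(q,\varrho)\ge\Delta/c_1$. Also $\Theta\ge j/(q^2+j|q|(1+\bq))$, and this bound increases with $j$. So \eqref{eq:below} holds with $c=c_1+|\alpha|(1+\bq)$.

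\begin{proof}[Proof of Lemma~\ref{lem:beta}]
The function $I$ is nonincreasing, and it is right-continuous by monotone convergence. It vanishes exactly on $[g(q_M),\infty)$, and $I(g(0))=\infty$ by \eqref{eq:below}. This proves the first sentence of the lemma, the monotonicity of $\beta$, its limit as $\xi\downarrow1$, and (c). Part (b) holds because $\delta>0$.

If $\varrho<\beta_\infty$, then $\Theta(\cdot,\varrho)=\infty$ on an interval by \eqref{eq:finite}. If $\varrho>\beta_\infty$, then $\Theta(\cdot,\varrho)$ is finite and continuous with compact support. Indeed, it vanishes near $0$; it vanishes near $1$ if $A=0$; and if $A>0$, then $j(\cdot,\varrho)$ is finite and continuous near $1$ because $\varrho>g(1)-A$. So $I$ is infinite below $\beta_\infty$. On $(\beta_\infty,\infty)$ it is finite and, by dominated convergence, continuous. It is strictly decreasing where it is finite and positive. The limit as $\xi\to\infty$ and (a) follow.
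\end{proof}

\subsection{The free boundary problem}

\begin{proof}[Proof of Proposition~\ref{prop:fbp}]
Any solution is nondecreasing in $|q|$ on each side of zero. If $\nu(v(0))>g(0)$, it follows that $\Theta(q)=0$ unless $q$ lies between $0$ and $2q_M$. So we write $q=s\operatorname{sgn}\alpha$ and solve
\begin{equation}\label{eq:ivp}
\frac{\mathrm dv}{\mathrm ds}=s\,\Theta(q,\nu(v)),\quad s\in[0,\bq],\qquad v|_{s=0}=v_0\in\mathbb I:=\{v_0:\nu(v_0)>g(0)\}.
\end{equation}
Within this proof $v$ is regarded as a function of $s$. The right-hand side is nonincreasing in $v$, so $(v-\tilde v)^+$ is nonincreasing for any two solutions. Hence solutions are unique, ordered by their initial values, and satisfy $|v-\tilde v|\le|v_0-\tilde v_0|$.

\emph{Step 1: existence.} For $K\ge1$, replace the right-hand side of \eqref{eq:ivp} by its minimum with $K$. Carath\'eodory's theorem gives a solution $v$. Where $v\ge v_\beta$, its slope is at most $s\Theta(q,\beta)$. Since $I(\beta)\le\log\xi$,
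\[
v_0\le v\le v_0\vee v_\beta+\bq\log\xi .
\]
Let $n_0>0$ be the minimum of $n$ on this interval; it does not depend on $K$. We show that the truncation is inactive for large $K$. If $\alpha<0$, this is clear, since $s\Theta=j/(s+j(1+s))\le1$.

Let $\alpha>0$ and take $n_0K>\alpha+\eta^2$. For $q\ge1+1/K$ we always have $q\Theta\le1/(q-1)\le K$. For $0\le q<1+1/K$ put
\[
j_K(q)=\frac{Kq}{1+K(1-q)},\qquad G_K(q)=G(q,j_K(q)).
\]
For $q>0$, the inequalities $q\Theta(q,\varrho)\le K$, $j(q,\varrho)\le j_K(q)$ and $\varrho\ge G_K(q)$ are equivalent. Since $j_K$ is increasing, $\partial_jG\le0$ and $(1-q)j_K\le1$,
\begin{equation}\label{eq:barrier}
G_K'\le g'+\eta^2(1-q)j_K\le\alpha+\eta^2 .
\end{equation}
Wherever $\nu(v)<G_K$, the slope of $\nu(v)$ is at least $n_0K>G_K'$. As $\nu(v_0)>g(0)=G_K(0)$, we conclude that $\nu(v)\ge G_K$ on $[0,1+1/K)$. So $v$ solves \eqref{eq:ivp}, and $s\Theta\le K$ everywhere along it.

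Near $q=0$ we have $j=\Theta=0$, and near $q=1$ we have $j\le j_K$. Elsewhere $j$ and $\Theta$ are continuous. So both are bounded. If $A>0$, then $\partial_jG<0$ everywhere, and $j(q,\varrho)$ is locally Lipschitz where it is finite, by the implicit function theorem. This proves (b).

\emph{Step 2: shape of the solution.} Suppose $\nu(v_0)<g(q_M)$ and put $\Delta=g-\nu(v)$. The solution is constant up to the first zero $s_0\in(0,|q_M|)$ of $\Delta$. On $[s_0,|q_M|]$ we have $\Delta\ge0$, since $\Delta$ increases wherever it is negative. On $[|q_M|,\bq]$ the function $\Delta$ is strictly decreasing, and it is negative at $\bq$. This gives (a). If instead $\nu(v_0)\ge g(q_M)$, then $v$ is constant.

\emph{Step 3: the integral constraint.} Integration by parts gives
\begin{equation}\label{eq:Sigma}
\Sigma(v_0):=\int_0^{\bq}\Theta(q,\nu(v))\dd s=\frac{v(\bq)-v_0}{\bq}+\int_0^{\bq}\frac{v(s)-v_0}{s^2}\dd s .
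\end{equation}
The last integrand vanishes near $0$, locally uniformly in $v_0\in\mathbb I$. So $\Sigma$ is continuous.

Since solutions are ordered, $\Sigma$ is nonincreasing. It is strictly decreasing where it is positive: on a short interval to the right of $s_0$, a solution with a larger initial value is constant while $v$ is not. Moreover $\Sigma(v_\beta)\le I(\beta)\le\log\xi$.

Suppose that $\Sigma(v_0)\le\log\xi$. Then $v(\bq)\le v_0+\bq\log\xi$ by \eqref{eq:Sigma}. Also $I(\nu(v(\bq)))\le\Sigma(v_0)$, because $v\le v(\bq)$. By Lemma~\ref{lem:beta},
\begin{equation}\label{eq:apriori}
v_\beta\le v(\bq)\le v_0+\bq\log\xi .
\end{equation}

We claim that $\Sigma>\log\xi$ somewhere on $\mathbb I$. If not, \eqref{eq:apriori} shows that $\inf\mathbb I$ is finite, so $\nu(\inf\mathbb I)=g(0)$. For $v_0$ near $\inf\mathbb I$ the solutions lie in a fixed compact set, on which $\nu$ has a Lipschitz constant $c'$. By \eqref{eq:below} and \eqref{eq:Sigma},
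\[
\int_0^{\bq}\frac{(g(q)-\nu(v_0))^+}{s^2}\dd s\le\int_0^{\bq}\frac{(g(q)-\nu(v))^++c'(v-v_0)}{s^2}\dd s\le(c+c')\log\xi .
\]
The left-hand side tends to infinity as $v_0\downarrow\inf\mathbb I$, because $g'(0)=\alpha\ne0$. This contradiction proves the claim.

Hence exactly one $v_0$ satisfies $\Sigma(v_0)=\log\xi$, and $v_0\le v_\beta$. Part (c) follows from \eqref{eq:apriori}.
\end{proof}

\subsection{The candidate value function and candidate optimal strategy}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Put $E=1+q(1-q)\Theta$ and $D=\kappa(1-q)+q$. For $q\neq0$ we have $E=q/(q-j(1-q))>0$ and $j=q^2\Theta/E$. By Proposition~\ref{prop:fbp}(a) and (b), both $E$ and $1/E$ are bounded.

Clearly $D>0$ on $[0,1]$. Outside $[0,1]$, the function $F=(q-1)\kappa/q$ satisfies
\begin{equation}\label{eq:F}
\frac{F'}F=\frac E{q(q-1)}>0,\qquad F(-\infty)=\gu,\qquad F(\infty)=\frac1{\gd}.
\end{equation}
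So $F>1$ on $(-\infty,0)$ and $F<1$ on $(1,\infty)$. Hence $D=q(1-F)>0$ there too.

We find $p'=\kappa E/D^2$. Thus $p$ is increasing and locally bi-Lipschitz. Its range is $(-\frac1{\gu-1},\frac{\gd}{\gd-1})$, with infinite endpoints where a denominator vanishes. The set $\sS^\circ$ consists exactly of the points with $N=x+y>0$ and $y/N$ in this range.

Since $\kappa\in[1/\gd,\gu]$, we have $Z\ge\cL$. Since $Z/N=1-p+\kappa p=\kappa/D$, we have $q=\kappa y/Z$. Write $W=Nw(p)$ with $w=e^v(1-p+\kappa p)$. From $v'=q\Theta$ and $\kappa'=-\kappa\Theta$ we obtain $w'=e^v(\kappa-1)$, which is locally Lipschitz in $p$. This gives the formulae for $W_x=w-pw'$ and $W_y=w+(1-p)w'$.

For later use, differentiating again gives $w''=-e^v\Theta D^3/(\kappa E)$ for $p\neq1$. Therefore
\begin{equation}\label{eq:w2}
w''(p)\,p^2Z^2/N=-j(q)\,W .
\end{equation}
We define $w''(1)$ by this identity.
\end{proof}

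\begin{lemma}\label{lem:ito}
Consider a strategy for which $(X,Y)$ and its left limits stay in $\sS^\circ$. Then $W(X_0,Y_0)\le W(X_{0-},Y_{0-})$. Let $\varphi$ be progressively measurable and locally integrable, and put $\Gamma=W(X,Y)\exp\int_0^\cdot\varphi\dd s$ and $b=\Pi/Z+Q\sigma$. Then
\[
\mathrm du(\Gamma)=\Gamma^{1-R}\Big[\Big(\varphi+\cG(Q,j(Q),b)-\frac CZ\Big)\dd t+b\cdot\mathrm dB+\eta Q\dd B^0\Big]-\mathrm d\Xi
\]
for a nondecreasing process $\Xi$. This process is constant if trading is continuous, with purchases only where $\kappa(Q)=\gu$ and sales only where $\kappa(Q)=1/\gd$. Moreover,
\[
\cG(Q,j(Q),b)\le\nu(v(Q)),
\]
with equality if $Q\in[q_*,q^*]$ and $b=(\lambda+j(Q)\sigma)/(R+j(Q))$.
\end{lemma}

\begin{proof}
It\^o's formula holds for a real semimartingale and a function whose first derivative is locally absolutely continuous, with any Borel version of the second derivative \cite[Chapter IV, Theorem 71]{Protter}. Apply it to $w(P)$ and use the product rule for $W=Nw(P)$. We have
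\[
\mathrm d[P]^c=\frac{P^2Z^2}{N^2}\big(|b-\sigma|^2+\eta^2(1-Q)^2\big)\dd t .
\]
By \eqref{eq:w2}, the second order term is $-\frac12jW(|b-\sigma|^2+\eta^2(1-Q)^2)\dd t$. Apart from trades, the first order terms are
\[
W\big[(r+b\cdot\lambda+\alpha Q-C/Z)\dd t+b\cdot\mathrm dB+\eta Q\dd B^0\big].
\]
The derivatives of $W$ in the directions of purchase and sale are $e^v(\kappa-\gu)\le0$ and $e^v(1/\gd-\kappa)\le0$. As $\sS^\circ$ is convex, neither continuous trades nor jumps can increase $W$. A further application of It\^o's formula gives the equation for $u(\Gamma)$.

Finally, $\max_b\cG(q,j(q),b)=G(q,j(q))=g(q)\wedge\nu(v(q))$ by \eqref{eq:Theta}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strategy}]
On $\{P\le p_*\}$ the function $W$ is a constant multiple of $x+\gu y$. Purchases preserve this quantity and raise $P$ to $p_*$. The region $\{P\ge p^*\}$ is symmetric. This gives (a).

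The controls in (c) have the form $C=Nc(P)$ and $\Pi=N\pi(P)$, with $c$ and $\pi$ Lipschitz on $[p_*,p^*]$. For $\pi$, note that $j$ is Lipschitz if $A>0$, while $(\lambda+j\sigma)/(R+j)\equiv\sigma$ if $A=0$. With these controls and continuous trading, the state equations give
\[
\mathrm dP=\mu_P(P)\dd t+\sigma_P(P)\cdot\mathrm d(B,B^0)+\big(1+(\gu-1)P\big)\frac{\mathrm dL^\uparrow}N-\big(1-(1-\tfrac1{\gd})P\big)\frac{\mathrm dL^\downarrow}N .
\]
Here $\mu_P$ and $\sigma_P$ are $P$ times polynomials in $(P,c(P),\pi(P))$. The factors multiplying $\mathrm dL^\uparrow/N$ and $\mathrm dL^\downarrow/N$ are positive on $[p_*,p^*]$.

A stochastic differential equation with Lipschitz coefficients, reflected at the ends of a compact interval, has a unique strong solution \cite[Theorem 4.1]{Tanaka}. This defines $P$, and its reflection terms define $\mathrm dL^\uparrow/N$ and $\mathrm dL^\downarrow/N$. The equation for $N=X+Y$ is then linear, and its solution is a positive stochastic exponential. By It\^o's formula, $(X,Y)=N(1-P,P)$ solves the state equations. It stays in $\sS^\circ$, so the strategy is admissible.
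\end{proof}

\subsection{Verification argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Along the candidate strategy, let $\hat U=W(X,Y)$ and $z=\hat C/\hat U$. Then $z$ is the maximiser in \eqref{eq:nu}, so $f(z)=n(v(Q))-\nu(v(Q))$ is bounded. In Lemma~\ref{lem:ito} with $\varphi=f(z)$, the drift vanishes and $\Xi$ is constant. Also $\chi=(b,\eta Q)$ is bounded. Lemma~\ref{lem:lower} now gives the stated lower bounds, and $\liminf_TJ_T(\hat C)\ge W(x,y)$ for every $S$.

\emph{Upper bound.} As in \cite{DN,HHT}, we move the state away from the boundary by adding wealth. A deterministic cash reserve is enough here.

Fix an admissible strategy with consumption $C$, a horizon $T$ and $\varepsilon>0$. Let $m$ solve $m'=rm-1/k$ with $m_0=\varepsilon$. For large $k$ we have $m_t\ge\frac\varepsilon2e^{rt}$ on $[0,T]$. The pair $(X+m,Y)$ is the state process of a strategy that consumes $C+1/k\ge[C]_{k,l}$. Let $Q$ and $Z$ refer to this pair. We have
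\[
W(X_t+m_t,Y_t)\ge\omega_t:=\tfrac\varepsilon2e^{rt+\min v}.
\]

Suppose that $\psi\in C^1[0,T]$ is deterministic and satisfies
\begin{equation}\label{eq:psi}
\psi'\le\nu(v(q)+\psi)-\nu(v(q))\ \text{ for all }q,\qquad e^{\psi_T}\omega_T\ge[a_S]_{k,l}.
\end{equation}
Put $\bar U=e^\psi W(X+m,Y)$ and $z=[C]_{k,l}/\bar U$. Then $(C+1/k)/Z\ge ze^{v(Q)+\psi}$. Apply Lemma~\ref{lem:ito} with $\varphi=\psi'+f(z)$. By \eqref{eq:nu}, the coefficient of $\Gamma^{1-R}\dd t$ is at most
\[
\psi'+\nu(v(Q))-\nu(v(Q)+\psi)\le0 .
\]
So Lemma~\ref{lem:bdd}(b) gives $U_0^{T,k,l}\le e^{\psi_0}W(x+\varepsilon,y)$. It remains to choose $\psi$.

If $S<1$, then $\psi\equiv0$ satisfies \eqref{eq:psi} for large $k$ and all $l$.

If $S=1$, take $\psi_t=e^{-\delta(T-t)}(-\log\omega_T)^+$. This does not depend on $k$ or $l$, and $\psi_0\to0$ as $T\to\infty$.

If $S>1$ and $\psi\ge0$, then $\nu(v(q)+\psi)-\nu(v(q))\ge\frac S{S-1}\un\,(e^{\psi(S-1)/S}-1)$. So \eqref{eq:psi} holds for
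\[
e^{-\psi_t(S-1)/S}=1-\vartheta e^{-\un(T-t)},
\]
provided $\vartheta\in(0,1)$ is close enough to $1$, depending on $l$. For every such $\vartheta$ we have $e^{\psi_0}\le(1-e^{-\un T})^{-S/(S-1)}$.

Now take the supremum over $l$ and the infimum over $k$. For $S\neq1$, letting $\varepsilon\downarrow0$ gives the stated upper bounds. For $S=1$, let $T\to\infty$ and then $\varepsilon\downarrow0$. In every case $J(C)\le W(x,y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HHT}]
Write $n_t=n(v(Q_t))$ and $\hat\Gamma=\Gamma(\hat C,W(X,Y))$. Then
\[
(1-R)\hat V_t=\hat\Gamma_t^{1-R}\exp\Big(-\theta\int_0^tn_s\dd s\Big),\qquad g_{\rm EZ}(t,\hat C_t,\hat V_t)=\theta n_t\hat V_t .
\]
Here $\hat\Gamma^{1-R}$ is an exponential martingale with bounded volatility, and $n_t$ is bounded and at least $\un$. So $\hat V+\theta\int_0^\cdot n_s\hat V_s\dd s$ is a martingale and $\E|\hat V_t|\to0$. Hence $\hat V$ solves \eqref{eq:HHT}. It never vanishes, so it is proper.

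For real-valued $V$, the inequality follows from Proposition~\ref{prop:consistent} and Theorem~\ref{thm:main}. It is trivial if $V_0=-\infty$. It remains to exclude $V_0=+\infty$ when $R<1$ and $\theta\le1$. In that case the generalised utility process is the smallest nonnegative supersolution \cite[Theorem 6.5]{HHJ2}. Put $\bar V_t=e^{-\delta\theta t}u(W(X_t+e^{rt},Y_t))$ along a strategy that finances $C$. By Lemma~\ref{lem:ito} and \eqref{eq:nu}, $\bar V+\int_0^\cdot g_{\rm EZ}(s,C_s,\bar V_s)\dd s$ is a nonnegative local supermartingale. So $\bar V$ is a supersolution, and $V_0\le\bar V_0<\infty$.
\end{proof}

\subsection{The ill-posed case and the equivalent safe rate}

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
Neither $\sC(x,y)$ nor $\beta$ depends on the discount rate. Let $\delta'\downarrow(1-S)\beta$, so that $\delta'>\delta$, and attach a superscript $\delta'$ to the corresponding quantities. By Proposition~\ref{prop:fbp}(c),
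\[
\xi^{-\bq}\cL(x,y)\le\Big(\frac{\delta'-(1-S)\beta}S\Big)^{\frac S{1-S}}W^{\delta'}(x,y)\le\xi^{\bq}(|x|+\gu|y|).
\]
So $W^{\delta'}(x,y)\to\infty$ if $S<1$, and $W^{\delta'}(x,y)\to0$ if $S>1$.

If $S<1$, then $f\ge f^{\delta'}$, so $J\ge J^{\delta'}$ by Lemma~\ref{lem:bdd}(c). If $S>1$, both inequalities are reversed. The result follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:esr}]
Use the solution for $S=1$ and an arbitrary $\delta>0$. With $c=\bq\log\xi$, Proposition~\ref{prop:fbp}(c) gives $|\nu(v)-\beta|\le c\delta$.

For any admissible strategy, Lemma~\ref{lem:ito} shows that $u\big(e^{-(\beta+c\delta)t}W(X_t+e^{rt},Y_t)\big)$ is a local supermartingale. It is bounded below on bounded time intervals, hence a supermartingale. Since $\cL\le e^{-\min v}W$, the upper growth rate is at most $\beta+c\delta$.

For the candidate strategy, $f(z)=\delta-\nu(v(Q))\le(1+c)\delta-\beta$. Therefore $W(X_T,Y_T)\ge\hat\Gamma_Te^{(\beta-(1+c)\delta)T}$, where $\cM_0[\hat\Gamma_T]=W(x,y)$. The ratio $\cL/W$ is bounded away from zero on $\{P\in[p_*,p^*]\}$. So the lower growth rate is at least $\beta-(1+c)\delta$. Let $\delta\downarrow0$.
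\end{proof}

\section{Proof for infinite transaction costs}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
A strategy that is admissible in case (i) or (ii) is admissible for every finite $\xi$.

(a) We have $\beta_\infty\in\nu(\R)$, so the problem with cost $\xi$ is well posed for large $\xi$. The function $\Sigma$ in \eqref{eq:Sigma} does not depend on $\xi$, and it is finite and nonincreasing. Hence $v^\xi(0)\downarrow\inf\mathbb I$, and $v^\xi$ decreases to a limit $v^\infty$ with values in $[-\infty,\infty)$. If $g(0)\in\nu(\R)$, then $v^\infty$ is bounded. This is so when $S\le1$, and also in case (ii), where $\beta_\infty=g(0)$. Steps 1 to 3 treat case (i).

\emph{Step 1: the limit solves the equation.} Let $q_\circ=\inf\{q>0:v^\infty(q)>-\infty\}$. By \eqref{eq:finite}, $\nu(v^\xi)>h$ on $(0,1)$. Since $\max h>\nu(-\infty)$, we have $q_\circ<1$.

Fix $q_\circ<q_0<q_1<1$. There is $n_0>0$ with $n(v^\xi)\ge n_0$ on $[q_0,\infty)$ for all large $\xi$. At $q_0$, the difference $G_K-\nu(v^\xi)$ is at most $g(q_M)-g(0)$. While it is positive, it decreases at rate at least $n_0K-\alpha-\eta^2$, by \eqref{eq:barrier}. So for some $K$ independent of $\xi$ we have $\nu(v^\xi)\ge G_K$ on $[q_1,1+1/K)$, and $v^\xi$ is $K$-Lipschitz on $[q_1,\infty)$.

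Hence $v^\xi\to v^\infty$ locally uniformly on $(q_\circ,\infty)$. By dominated convergence, $v^\infty$ solves the differential equation there. It satisfies the same barrier inequality, so Proposition~\ref{prop:fbp}(b) holds for it locally on $(q_\circ,\infty)$.

We also have $\lim_\xi q_*(\xi)\le q_\circ$. Indeed, either $\inf\mathbb I$ is finite and $q_*(\xi)\to0$, or $v^\xi(q_*(\xi))=v^\xi(0)\to-\infty$. As in Step 2 of the proof of Proposition~\ref{prop:fbp}, it follows that $\{q>q_\circ:\nu(v^\infty)\le g\}=(q_\circ,q^*]$ for some $q^*\in[q_M,\bq]$.

\emph{Step 2: the limit covers all positions.} Define $\kappa$ on $(q_\circ,\infty)$ by the second expression in \eqref{eq:kappa}, and define $p$ as there. We claim that $p(q)\to0$ as $q\downarrow q_\circ$. If $q_\circ=0$, this holds because $\kappa\ge1/\gd$.

If $q_\circ>0$, it suffices to show that $v_+:=v^\infty(q_\circ+)=-\infty$, since then $\kappa\to\infty$. On $(0,q_\circ)$ we have $h\le\nu(-\infty)$, and so $h(q_\circ)\le\nu(-\infty)$. Suppose $v_+$ is finite. By \eqref{eq:finite} and continuity, $q\Theta(q,\nu(v))$ is bounded by some $K'$ for $q$ near $q_\circ$ and $v\ge v_+-1$. For small $\varepsilon>0$ this gives
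\[
v_+\le v^\xi(q_\circ+\varepsilon)\le\max\{v^\xi(q_\circ-\varepsilon),v_+-1\}+2\varepsilon K'.
\]
Letting $\xi\to\infty$ and then $\varepsilon\downarrow0$ gives a contradiction, which proves the claim.

The proof of Proposition~\ref{prop:W} now yields a function $W^\infty$ on $\{y>0,\ x+y/\gd>0\}$ through \eqref{eq:W}. The functions $v$, $\kappa$ and $p$ converge locally uniformly as $\xi\to\infty$, and the limiting $p$ is strictly increasing. So $W^\xi\to W^\infty$ pointwise. By Theorem~\ref{thm:main}, the value is at most $W^\infty(x,y)$.

\emph{Step 3: attainment.} On $(q_\circ,q^*]$, the functions $n(v^\infty)$ and $\nu(v^\infty)$ are bounded. For $S>1$ this is because $v^\infty$ is bounded above. The ratio $Z/N=\kappa/D$ is bounded too, as it is at most $1/(1-q)$ near $q_\circ$.

In the proof of Proposition~\ref{prop:strategy}, the functions $c$ and $\pi$ are therefore bounded and locally Lipschitz on $(0,p^*]$. So $\log P$ has bounded drift and volatility, and $P$, reflected at $p^*$, never reaches $0$. The strategy is thus defined for all time and makes no purchases. Lemmas~\ref{lem:ito} and~\ref{lem:lower} apply as in the proof of Theorem~\ref{thm:main}, and give $J(\hat C)\ge W^\infty(x,y)$.

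\emph{Step 4: case (ii).} The functions $v^\xi$ are uniformly bounded and $1$-Lipschitz, and $q^*(\xi)\to0$. So $v^\infty$ solves the equation on $(-\infty,0)$, and $\{q<0:\nu(v^\infty)\le g\}=[q_*,0)$. Define $\kappa$ by the first expression in \eqref{eq:kappa}.

Since $j\le2|\alpha q|/\eta^2$, the function $E$ is bounded away from zero. By \eqref{eq:F}, $F\to\infty$ as $q\uparrow0$, and so $p=1/(1-F)\to0$. The ratio $Z/N=1-p+\kappa p$ is bounded. The convergence $W^\xi\to W^\infty$ and attainment now follow as in Steps 2 and 3.

(b) If $S>1$ and $\delta<(1-S)\beta_\infty$, then \eqref{eq:wp} fails for large $\xi$, and Theorem~\ref{thm:ill} applies.

Let $S<1$. As in the proof of Theorem~\ref{thm:ill}, the value is at least the value $W^\infty(x,y)$ for any discount rate $\delta'>(1-S)\beta_\infty$. Put $v_1=\nu^{-1}(\beta_\infty)$ for that rate. Then $v_1\to\infty$ as $\delta'\downarrow(1-S)\beta_\infty$.

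In case (ii) we have $v^\infty\ge v_1$, so $W^\infty(x,y)\ge e^{v_1}(x+\gu y)$.

In case (i), Proposition~\ref{prop:fbp}(c) gives $v^\infty\ge v_1$ on $[q^*,\infty)$. The function $W^\infty$ is increasing in $x$, and $Z=y/(\gd q^*)$ on the sale boundary. Hence
\[
W^\infty(x,y)\ge e^{v_1}\min\Big\{x+\frac y{\gd},\ \frac y{\gd\bq}\Big\}.
\]
In both cases the lower bound tends to infinity.
\end{proof}

\end{document}
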